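# A SHORT PROOF OF THE MINIMAX RULE FOR THE INITIAL SAMPLE SIZE IN TWO-STAGE PROCEDURES

Claude

*Autonomous unpublished manuscript*

A two-stage procedure for a normal mean uses an initial sample to estimate the sample size $\eta$ that would be taken if the variance were known. Lee and Woodroofe showed that, when only the prior expectation $\eta_0$ of $\eta$ is specified, an explicit multiple of $\sqrt{\eta_0}$ is an asymptotically minimax size for the initial sample. Here their theorem is proved in full generality from two elementary lemmas. The upper bound needs two moments of a chi-squared variable. The lower bound needs one integration by parts, and it is a finite-sample inequality that covers all initial sample sizes at once.

*Key words and Phrases:* Minimax regret; pilot sample; Stein's procedure; van Trees inequality.

*AMS Classification:* 62L12, 62C20

## 1. Introduction

Suppose that $X_1,X_2,\dots$ are independent and normally distributed, with mean $\mu$ and variance $\sigma^2$ both unknown, and write $\bar X_n$ and $S_n^2$ for the usual unbiased estimators from the first $n$ observations. The interval $\bar X_n\pm h$ has level $1-\alpha$ once $n$ reaches $\eta=c^2\sigma^2/h^2$, where $\Phi(c)=1-\alpha/2$ and $\Phi$ is the standard normal distribution function. Stein [7] attained this level without knowledge of $\sigma$ by taking $m\ge2$ observations and then enlarging the sample to size

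$$N_m=\max\{m,\lceil c_{m-1}^2S_m^2/h^2\rceil\},$$

where $c_n$ is the analogue of $c$ for the $t$-distribution on $n$ degrees of freedom.

The construction leaves $m$ free. Lee and Woodroofe [4] considered all prior distributions under which $\eta$ has a given mean $\eta_0$. They showed that

$$m_h=\Big\lceil\sqrt{\tfrac12(1+c^2)\eta_0}\,\Big\rceil \tag{1}$$

minimizes the largest expected sample size, up to $o(\sqrt{\eta_0})$ as $h\downarrow0$. For instance, $\alpha=.05$ and $\eta_0=1000$ give $m_h=50$. They deduced this from a minimax theorem for a general convex loss, which is the subject of the present note.

Early proposals for choosing $m$ were made in [6] and [5], and the minimax theorem for point estimation with squared error loss is due to Woodroofe [9]. The only previous proof of the general theorem appears to be the one in [4]. It analyzes the Bayes procedures for a sequence of inverted gamma priors. That requires a uniform expansion of the posterior expected loss, control of its minimizer, a tail bound for the posterior mean, and a separate argument to exclude bounded $m$.

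None of these steps is needed here, and no posterior distribution is computed. The regret has two sources, the cost of the initial sample and the error in estimating $\eta$, and a prior in two pieces isolates them. An atom at a small value of $\eta$ carries nearly all of the probability, and there the initial sample is wasted. An interval of large values, short on the logarithmic scale, carries nearly all of the mean. There the loss is almost quadratic, so the Cauchy–Schwarz argument of van Trees [8] applies. That argument is given in full below. Its use for minimax bounds is developed by Gill and Levit [3], and a related inequality for truncated squared error is due to Brown [2].

The theorem is stated in Section 2, where (1) is also recovered from it. Section 3 contains the two lemmas, and Section 4 the proof.

## 2. The Main Result

The decision problem is that of [4]. Let

$$K(x)=K_0(x)+x,\qquad \eta=a\sigma^{2q},$$

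where $a,q>0$. The function $K_0$ is non-negative, decreasing, convex and twice continuously differentiable on $(0,\infty)$, with $K_0'(1)=-1$ and $K_0(x)=O(x^{-\ell})$ as $x\downarrow0$ for some $\ell>0$. Point estimation with loss proportional to $|\bar X_n-\mu|^{2p}$ and unit sampling cost leads to $K_0(x)=1/(px^p)$ and $q=p/(p+1)$. Interval estimation is treated in the corollary below.

A procedure $\delta=(m,t)$ consists of an integer $m\ge2$ and a measurable, integer valued total sample size $t=t(S_m^2)\ge m$. Its regret, and its average regret under a prior $\xi$, are

$$r_a(\delta;\sigma^2)=\eta E_{\sigma^2}\Big[K\Big(\frac t\eta\Big)-K(1)\Big],\qquad \bar r_a(\delta;\xi)=\int_0^\infty r_a(\delta;\sigma^2)\,\xi\{d\sigma\}.$$

Fix $\sigma_0>0$, put $\eta_0=a\sigma_0^{2q}$, and let $\Xi_0$ consist of the priors under which $\eta$ has mean $\eta_0$. Finally, write

$$\kappa=q^2K''(1),$$

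and define $\delta_a=(m_a,t_a)$ by

$$m_a=\lceil\sqrt{\kappa\eta_0}\,\rceil,\qquad t_a=\max\{m_a,\lceil aS_{m_a}^{2q}\rceil\}.$$

**Theorem 2.1** (Lee and Woodroofe). *As $a\to\infty$,*

$$\inf_\delta\sup_{\xi\in\Xi_0}\bar r_a(\delta;\xi)=2\sqrt{\kappa\eta_0}+o(\sqrt{\eta_0})=\sup_{\xi\in\Xi_0}\bar r_a(\delta_a;\xi).$$

*The same is true with the infimum and supremum on the left interchanged.*

The assertion about $\delta_a$ presupposes $\kappa>0$, since otherwise $m_a=0$. The other assertions are proved for $\kappa=0$ as well.

**Corollary 2.1** ([4]). *Let $q=1$ and $a=c^2/h^2$. For any procedures $(m,t)$, depending on $h$, such that $P_{\mu,\sigma^2}[|\bar X_t-\mu|\le h]\ge1-\alpha$ for all $\mu$ and $\sigma$,*

$$\sup_{\xi\in\Xi_0}\int_0^\infty E_{\sigma^2}(t)\,\xi\{d\sigma\}\ge\eta_0+2\sqrt{\tfrac12(1+c^2)\eta_0}+o(\sqrt{\eta_0})$$

*as $h\downarrow0$. Stein's procedure with initial sample size (1) attains equality.*

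*Proof.* Take $K_0(x)=2[1-\Phi(c\sqrt x)]/[c\Phi'(c)]$, for which $\kappa=\frac12(1+c^2)$. Given $S_m^2$, the mean $\bar X_t$ is $N(\mu,\sigma^2/t)$, so the coverage condition reads $E_{\sigma^2}K_0(t/\eta)\le K_0(1)$. The regret is then at most $E_{\sigma^2}(t)-\eta$, and the theorem gives the inequality. For Stein's procedure, the expansion $c_n=c+(c+c^3)/(4n)+O(n^{-2})$ of [1], p. 949, gives

$$E_{\sigma^2}(N_m)\le m+\eta\,c_{m-1}^2/c^2=m+\eta\,[1+\kappa/m+O(m^{-2})].$$

Now average over $\xi$ and set $m=m_h$. $\diamond$

## 3. Preliminary Lemmas

It is convenient to work on a logarithmic scale. Let

$$\theta=\log\sigma^2,\qquad W_m=S_m^2/\sigma^2,\qquad L(u)=K(e^{qu})-K(1),$$

and write $E_\theta$ for $E_{\sigma^2}$. With $n=m-1$, the variable $W_m$ is distributed as $\chi^2_n/n$ for every $\theta$, so it has mean $1$ and variance $2/n$.

Since $K$ is convex and $K'(1)=0$, the function $L$ is non-negative, non-increasing on $(-\infty,0]$, and non-decreasing on $[0,\infty)$. By Taylor's theorem and the conditions on $K_0$, there is a constant $C>0$ such that

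$$L(u)=\tfrac12\kappa u^2+o(u^2)\ \text{ as }u\to0,\qquad L(u)\le Ce^{C|u|}\ \text{ for all }u. \tag{2}$$

The first lemma bounds the risk of $\log S_m^2$ as an estimator of $\theta$ under the loss $L$. The second shows that no estimator does appreciably better, even on a short interval.

**Lemma 3.1.** $\ \limsup_{m\to\infty}\,mE[L(\log W_m)]\le\kappa$.

*Proof.* Fix $\lambda>\kappa$. There is a positive integer $k$ for which

$$L(u)\le\lambda\,\frac{\cosh(ku)-1}{k^2}\qquad\text{for all }u. \tag{3}$$

Indeed, the right side is at least $\frac12\lambda u^2$, so by (2) there is a $d>0$ such that (3) holds on $[-d,d]$ for every $k$. If $|u|>d$ and $k\ge\max\{C,2/d\}$, then the right side is at least

$$\frac{\lambda e^{k|u|}}{4k^2}\ge\frac{\lambda e^{(k-C)d}}{4k^2}\,e^{C|u|},$$

and the last fraction exceeds $C$ when $k$ is large. This proves (3).

For this $k$ and $n>2k$, the chi-squared moments are

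$$E(W_m^k)=\prod_{j=0}^{k-1}\Big(1+\frac{2j}n\Big),\qquad E(W_m^{-k})=\prod_{j=1}^{k}\Big(1-\frac{2j}n\Big)^{-1}.$$

They equal $1+k(k\mp1)/n+O(n^{-2})$, so their average is $E\cosh(k\log W_m)=1+k^2/n+O(n^{-2})$. Thus (3) gives $E[L(\log W_m)]\le\lambda/n+O(n^{-2})$, and $\lambda>\kappa$ was arbitrary. $\diamond$

For $\epsilon>0$, let

$$\kappa_\epsilon=\inf_{0<|u|\le\epsilon}\frac{2L(u)}{u^2},$$

so that $\kappa_\epsilon\to\kappa$ as $\epsilon\downarrow0$. On an interval $I=[b,b+\epsilon]$, consider the beta density

$$g(\theta)=30\epsilon^{-5}(\theta-b)^2(b+\epsilon-\theta)^2.$$

It vanishes at both endpoints, and $\int_I(g')^2/g=120\epsilon^{-2}\int_0^1(1-2x)^2dx=40\epsilon^{-2}$.

**Lemma 3.2.** *For all $b$, all $\epsilon>0$, all $m\ge2$, and every estimator $T=T(S_m^2)$,*

$$\int_I E_\theta[L(T-\theta)]\,g(\theta)\,d\theta\ge\frac{\kappa_\epsilon}{m+80\epsilon^{-2}}.$$

*Proof.* Moving $T$ to the nearest point of $I$ does not increase $L(T-\theta)$ for any $\theta\in I$. So it may be assumed that $T\in I$. Then $|T-\theta|\le\epsilon$, and

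$$L(T-\theta)\ge\tfrac12\kappa_\epsilon(T-\theta)^2. \tag{4}$$

Let $\theta$ have density $g$, and let $E$ denote expectation under the joint density of $(S_m^2,\theta)$,

$$f(s,\theta)\propto s^{n/2-1}\exp\{-\tfrac n2(\theta+se^{-\theta})\}\,g(\theta).$$

Put

$$D=\frac{\partial\log f}{\partial\theta}(S_m^2,\theta)=\frac n2(W_m-1)+\frac{g'(\theta)}{g(\theta)}.$$

The two terms are independent and the first has mean zero, so $E(D^2)=\frac12n+40\epsilon^{-2}$. Since $g$ vanishes at the ends of $I$, integration by parts gives

$$\int_I[T(s)-\theta]\,\frac{\partial f}{\partial\theta}(s,\theta)\,d\theta=\int_If(s,\theta)\,d\theta$$

for each $s>0$. Integrating over $s$ yields $E[(T-\theta)D]=1$; Fubini's theorem applies because $T-\theta$ is bounded and $E|D|<\infty$. By the Cauchy–Schwarz inequality,

$$E[(T-\theta)^2]\ge\frac1{E(D^2)}\ge\frac2{m+80\epsilon^{-2}},$$

and the lemma follows from (4). $\diamond$

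## 4. Proof of the Main Result

Since $\sup_\xi\inf_\delta\bar r_a\le\inf_\delta\sup_\xi\bar r_a\le\sup_\xi\bar r_a(\delta_a;\xi)$, only the two outer quantities need to be bounded.

**The Upper Bound.** Let $\delta=(m,t)$ with $t=\max\{m,\lceil y\rceil\}$, where $y=aS_m^{2q}=\eta W_m^q$. Then $y\le t\le y+m$. Since $K_0$ is decreasing,

$$\eta K(t/\eta)\le\eta K_0(y/\eta)+y+m=\eta K(W_m^q)+m.$$

Subtracting $\eta K(1)$ and taking expectations gives

$$\sup_{\xi\in\Xi_0}\bar r_a(\delta;\xi)\le m+\eta_0E[L(\log W_m)]. \tag{5}$$

If $\kappa>0$, then $m_a\to\infty$, and Lemma 3.1 shows that

$$\sup_{\xi\in\Xi_0}\bar r_a(\delta_a;\xi)\le m_a+\frac{[\kappa+o(1)]\eta_0}{m_a}=2\sqrt{\kappa\eta_0}+o(\sqrt{\eta_0}).$$

If $\kappa=0$, then (5) with $m=\lceil\epsilon\sqrt{\eta_0}\,\rceil$ and arbitrary $\epsilon>0$ shows in the same way that the minimax regret is $o(\sqrt{\eta_0})$.

**The Lower Bound.** Let $0<\epsilon<1$ and $\eta_0>1$. Recall that $\eta=ae^{q\theta}$, and take $b$ so large that $\eta\ge\eta_0/\epsilon$ on $I=[b,b+\epsilon]$. Define a prior $\xi$ in two pieces. On $I$, give $\theta$ the density $(\eta_0-1)g(\theta)/\eta$, whose total mass $w$ is at most $\epsilon$. Put the remaining mass $1-w$ at the point where $\eta=1/(1-w)$. The pieces contribute $\eta_0-1$ and $1$ to the mean of $\eta$, so $\xi\in\Xi_0$.

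Let $\delta=(m,t)$ be any procedure, and define $T$ by $t=ae^{qT}$. Then

$$r_a(\delta;\sigma^2)\ge m-\eta K(1)\qquad\text{and}\qquad r_a(\delta;\sigma^2)=\eta E_\theta[L(T-\theta)],$$

the first because $K_0\ge0$ and $t\ge m$. Use the first relation at the atom, and the second, with Lemma 3.2, on $I$. This gives

$$\begin{aligned}
\bar r_a(\delta;\xi)&\ge(1-\epsilon)m-K(1)+\frac{\kappa_\epsilon(\eta_0-1)}{m+80\epsilon^{-2}}\\
&\ge2\sqrt{(1-\epsilon)\kappa_\epsilon(\eta_0-1)}-80\epsilon^{-2}-K(1),
\end{aligned}$$

where the last step uses $Ax+B/x\ge2\sqrt{AB}$ with $x=m+80\epsilon^{-2}$. Neither $\xi$ nor the final bound depends on $\delta$. Therefore,

$$\liminf_{a\to\infty}\ \frac1{\sqrt{\eta_0}}\sup_{\xi\in\Xi_0}\inf_\delta\bar r_a(\delta;\xi)\ge2\sqrt{(1-\epsilon)\kappa_\epsilon}.$$

The right side tends to $2\sqrt\kappa$ as $\epsilon\downarrow0$, which completes the proof. $\diamond$

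## 5. Acknowledgements

The theorem, the corollary with its deduction, and the reduction (5) are due to Lee and Woodroofe [4]. Their priors also place most of the probability near zero and draw the mean from the far tail, and this suggested the prior of Section 4. In Lemma 3.2, projection onto the support of the prior is a standard device, and the calculation after (4) is the usual proof of the van Trees inequality, as in [3].
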